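# A Step-Size Threshold for Strong Convergence of Forward-Backward-Forward Methods, with Applications to Dynamic User Equilibrium at Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duvocelle, Meier, Staudigl and Vuong proposed an anchored forward-backward-forward method for dynamic user equilibria and proved its strong convergence for pseudo-monotone operators. We ask what the method does on the basic congested instance: parallel Vickrey bottlenecks with departure-time choice and fixed demand. There the delay operator is not pseudo-monotone, and it violates the weak Minty condition with every constant. We prove that, for mild convex schedule penalties, the method nevertheless converges strongly from any starting point, provided the anchor is removed slowly enough and the step is *long* enough. The rate $k^{-1/2}$ is attained. For short steps the equilibrium is unstable. For quadratic penalties of small curvature $\kappa$, the two ranges meet asymptotically at the step size $\kappa/(1-\beta/2)$, where $\beta$ is the relaxation parameter. For steep penalties, every step size allowed by the classical theory can be unstable.

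## 1 Introduction

Projection methods for variational inequalities (VIs) are popular in traffic assignment because they see the network only through evaluations of a cost operator. Their convergence theory requires some form of monotonicity of that operator. Duvocelle, Meier, Staudigl and Vuong [6] added a relaxation and an anchor at the origin to Tseng's forward-backward-forward (FBF) scheme [17]. They proved strong convergence under pseudo-monotonicity for all steps $\gamma\in(0,1/L)$, and applied the scheme to traffic networks. We study their scheme on a traffic model whose operator can be analyzed directly.

### 1.1 Dynamic user equilibrium

In a dynamic user equilibrium (DUE), no traveler can reduce the sum of travel time and schedule penalty by changing route or departure time. The VI formulation is due to Friesz et al. [7]. The known convergence guarantees assume monotonicity, pseudo-monotonicity, a Minty solution or a related property; see [11] and the tables in [10, 16].

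For Vickrey's bottleneck [18], the evidence is mostly negative. Lamotte and Geroliminis [14] characterize when its cost operator is monotone, and the usual morning commute is excluded. Iryo [12] and Guo, Yang and Huang [9] show instability of the standard continuous adjustment processes, including the projected dynamical system. Bar-Gera, Boyles and Ravner [1] show that instability persists with heterogeneous travelers. On the positive side, Burger et al. [3] verify monotonicity for a single-arc model on short horizons. Jin [13] constructs stable dynamics designed for the bottleneck, in which travelers plan arrival times. Neither result covers a general-purpose VI method on a non-monotone instance. This leaves the following question.

*Does the FBF scheme of [6] find the equilibrium of a congested bottleneck, and for which step sizes?*

### 1.2 Methodological contribution

Our main result, Theorem 3.2, gives strong convergence with an exact rate for mild penalties and all steps in an explicit interval. To our knowledge, it is the first convergence theorem for a general-purpose VI method on the congested fixed-demand bottleneck with a strictly convex penalty. Theorem 3.3 shows that the lower end of the interval is asymptotically optimal, and that some mildness assumption is necessary. The equilibrium itself has a closed form, which the algorithm does not use.

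Without its anchor, the scheme of [6] is the method CEG+ of Pethick et al. [15], which extends [5]. That method converges under the *weak Minty condition* if the step is long enough, and long steps can be necessary in that theory [8, 15]. We show that the bottleneck fails this condition, because of boundary layers at the two ends of the rush hour. We replace it by an inequality with a quartic remainder, centered on a regularized equilibrium and written in a weighted norm. The anchor keeps the iterates where the remainder is harmless. Tracking a regularization path is a classical idea [2], and the weight is in the spirit of the Lyapunov functions of [4].

Section 2 introduces the model. Section 3 states and proves the results. Section 4 specializes them to two standard penalties.

## 2 Preliminaries

One origin-destination pair with demand $Q>0$ is served by $n$ parallel routes with capacities $s_i>0$. We choose units so that the departure horizon is $I=[0,1]$ and $\sum_i s_i=1$. The unknown $x_i(t)$ is the departure rate on route $i$ divided by $s_i$. We work in
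$$\mathcal H=L^2(I;\mathbb R^n),\qquad \langle x,y\rangle=\sum_i s_i\int_I x_iy_i,\qquad \Lambda=\{x\ge0:\langle \mathbf 1,x\rangle=Q\}.$$
For equal capacities this is the inner product of [6], up to scaling.

The projection onto $\Lambda$ is $P_\Lambda(x)=(x+\lambda\mathbf 1)_+$, where the real number $\lambda$ is fixed by the demand and depends continuously on $x$. Hence the normal cone $\mathsf{NC}_\Lambda(z)$ consists of the functions $-c\mathbf 1-m$ with $c\in\mathbb R$, $m\ge0$ and $mz=0$.

Let $\rho_i(t)$ be the free-flow time plus the schedule penalty of a traveler who leaves queue $i$ at time $t$. Put $C_i(t)=t+\rho_i(t)$. The waiting time and the effective delay are
$$q_i(t,x)=\max_{0\le t'\le t}\int_{t'}^t(x_i-1),\qquad \Psi_i(t,x)=C_i\big(t+q_i(t,x)\big)-t. \tag{2.1}$$
These formulas make sense for all $x\in\mathcal H$, which is needed because FBF iterates may be infeasible. A DUE is a point $x^*\in\Lambda$ with $0\in\Psi(x^*)+\mathsf{NC}_\Lambda(x^*)$.

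When arguing on one route, we drop the index $i$ and write $|\cdot|_2$ for the norm of $L^2(I)$. A flow $z\ge0$ has *exit time* $e=t+q(t,z)$ and *idle rate* $\ell_z=(1-z)1_{\{q=0\}}\in[0,1]$. They satisfy $e'=z+\ell_z$ almost everywhere.

**Lemma 2.1.** *Let $C$ be continuously differentiable, and let $z,p\ge0$ have exit times $e,f$. Put*
$$\xi=e-f,\quad u=C(e)-C(f),\quad G=\int_f^e\big(C(t')-C(f)\big)\,dt',\quad B=u-C'(f)\xi .$$
*Then $u\,(z-p)=G'-Bf'+u\,(\ell_p-\ell_z)$ almost everywhere.*

*Proof.* We have $G'=ue'-C'(f)\xi f'=u\xi'+Bf'$ and $z-p=\xi'+\ell_p-\ell_z$. ∎

## 3 Strong Convergence without Pseudo-monotonicity

**Assumption 1.** Each $\rho_i:\mathbb R\to\mathbb R$ has a bounded Lipschitz derivative, with $\inf\rho_i'>-1$. There are $\kappa>0$ and $M\ge1$ such that $0\le\rho_i''\le\kappa$ a.e. on $\mathbb R$, $\rho_i''\ge\kappa/M$ a.e. on $I$, and $s_i\ge1/M$.

Write $J_i(\nu)=\{t\in I:\rho_i(t)<\nu\}$ and $f_{i,\nu}(t)=C_i^{-1}(t+\nu)$.

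**Assumption 2.** There is $\nu^*$ with $\sum_is_i|J_i(\nu^*)|=Q$ such that, for all $i$, we have $\rho_i(0),\rho_i(1)>\nu^*$ and $\min_I\rho_i\ne\nu^*$.

Thus the rush hour lies inside the horizon, so that $Q<1$, and no route is exactly on the verge of being used. It follows that, for a constant $K^*$ and all $\mu>0$,
$$\Sigma_\mu:=\{t\in I:|\rho(t)-\nu^*|\le\mu\}\quad\text{satisfies}\quad|\Sigma_\mu|\le K^*\mu. \tag{3.1}$$
For $\nu\le\nu^*$, the set $J(\nu)$ is empty or an interval $(a,b)$. In the second case $f_\nu$ fixes $a$ and $b$, and $f_\nu(t)>t$ between them.

We have $|q(t,x)-q(t,\tilde x)|\le\int_0^t|x-\tilde x|$, and integration has norm $2/\pi$ on $L^2(I)$. So $\Psi$ is Lipschitz on $\mathcal H$ with constant
$$L=\tfrac2\pi\sup_{i,t}C_i'(t).$$
Bounded perturbations of large constant flows, for which $e(t)=\int_0^tx$, show that this constant is the best possible.

**Proposition 3.1.** *The unique DUE is $x_i^*=f_{i,\nu^*}'1_{J_i(\nu^*)}$. There is no $\sigma_0\in\mathbb R$ for which the weak Minty inequality*
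$$\langle v,z-x^*\rangle\ge-\sigma_0\|v\|^2\qquad\forall z\in\Lambda,\ v\in\Psi(z)+\mathsf{NC}_\Lambda(z)$$
*holds. In particular, there is no Minty solution, and $\Psi$ is not pseudo-monotone on $\Lambda$.*

*Proof.* The first claim is classical; we include the argument. Since $\Psi(x^*)=\max\{\rho,\nu^*\}$, the flow $x^*$ is a DUE. Any DUE $x$ has a level $\nu$ with $\Psi(x)\ge\nu$, and $x=0$ where the inequality is strict. The function $\Psi(x)-\max\{\rho,\nu\}$ is nonnegative and vanishes at $t=0$. Wherever it is positive, $\Psi(x)$ has slope $-1$, so the function decreases. It therefore vanishes identically, and $x=f_\nu'1_{J(\nu)}$ with $\nu\le\rho(0)$. The demand constraint forces $\nu=\nu^*$.

For small $c>0$, define on each used route, with $J(\nu^*)=(a,b)$,
$$e(t)=\min\{f_{\nu^*+c}(t),\ f_{\nu^*}(t)+t-a,\ b\},\qquad z=e'1_{(a,b)},$$
and put $z=0$ on the other routes. Then $z\in\Lambda$, and $e$ is its exit time on $(a,b)$. The first entry of the minimum is active outside a set of measure $O(c)$. The function
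$$v=\Psi(z)-\nu^*-c-(\rho-\nu^*-c)_+$$
belongs to $\Psi(z)+\mathsf{NC}_\Lambda(z)$. It is bounded by $c$ and, by (3.1), supported on a set of measure $O(c)$. Hence $\|v\|^2=O(c^3)$.

On the other hand, Lemma 2.1 with $p=x^*$ gives $\langle v,z-x^*\rangle=-\sum_is_i\int B_if_i'$. Since $B\ge\kappa\xi^2/(2M)$, this is at most a negative multiple of $c^2$. ∎

The first part of the proof also shows that no equilibrium has a queue if the $\rho_i$ are nondecreasing. This is why we penalize early arrival too, whereas the text of [6] penalizes only late arrival.

### 3.1 Algorithmic Setting

We use the scheme of [6] with constant relaxation.

> **Algorithm 1.** Given $x^0\in\mathcal H$, $\gamma>0$, $\beta\in(0,1)$ and $(\alpha_k)\subset(0,1)$, compute for $k=0,1,\dots$
> $$z^k=P_\Lambda\big(x^k-\gamma\Psi(x^k)\big),\qquad r^k=z^k+\gamma\big(\Psi(x^k)-\Psi(z^k)\big),$$
> $$x^{k+1}=(1-\alpha_k-\beta)x^k+\beta r^k .$$

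We measure the strength of the penalty by $\varepsilon=\max\{\kappa,\sup_{i,t}|\rho_i'(t)|\}$.

**Theorem 3.2.** *For every $M\ge1$ and $\eta\in(0,\frac12)$ there is $\varepsilon_0(M,\eta)>0$ with the following property. Let Assumptions 1 and 2 hold with $\varepsilon\le\varepsilon_0$. Let $\beta\in[\eta,1-\eta]$ and*
$$\frac{(1+\eta)\,\kappa}{1-\beta/2}\ \le\ \gamma\ \le\ \frac{1-\eta}{L}. \tag{3.2}$$
*Then for every $R>0$ there is $\varsigma>0$ such that, whenever $\|x^0\|\le R$ and*
$$\alpha_0=\beta\gamma\sqrt\varepsilon,\qquad \alpha_k\downarrow0,\qquad \alpha_{k+1}^{-1}-\alpha_k^{-1}\le\varsigma, \tag{3.3}$$
*the iterates of Algorithm 1 converge strongly to $x^*$. For large $k$, the ratio $\|x^k-x^*\|/\sqrt{\alpha_k}$ lies between two positive constants.*

The choice $\alpha_k=(\alpha_0^{-1}+\varsigma k)^{-1}$ gives the rate $k^{-1/2}$. All these parameters satisfy the conditions imposed in [6].

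The converse needs no smallness assumption. For each used route write $J_i(\nu^*)=(a_i,b_i)$ and $W_i=\int_{a_i}^{b_i}(C_i')^2$. Since $C_i'(a_i)<C_i'(b_i)$, there is a unique $\sigma>0$ with
$$\sum_{i\text{ used}}s_i\Big(\frac{\exp(-\sigma W_i)}{C_i'(a_i)}-\frac1{C_i'(b_i)}\Big)=0. \tag{3.4}$$

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, let $\alpha_k\to0$, and let $\gamma(1-\beta/2)<\sigma$. Then there is $\delta_0>0$ such that, for all large $k$, the values of $x^k$ for which $\sup_{j\ge k}\|x^j-x^*\|\le\delta_0$ form a nowhere dense subset of $\mathcal H$.*

*If moreover $\alpha_k+\beta(1+\gamma L+\gamma^2L^2)<1$ for all $k$, then the starting points from which $x^k\to x^*$ form a meagre subset of $\mathcal H$.*

### 3.2 Convergence Analysis

Until the end of the proof of Theorem 3.2, its hypotheses are in force and $\varepsilon$ is small in terms of $M$ and $\eta$. In particular $\frac12\le L\le1$ and $\kappa\le\gamma\le2$. We use three kinds of constants:

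- $\lesssim$ and $O(\cdot)$ hide constants depending only on $M$;
- $K$ depends only on $M$ and $\eta$;
- $K^*$ may also depend on the instance, but not on $\mu$, $k$, $x^0$ or $\varsigma$.

Let $\nu\le\nu^*$ and $J(\nu)=(a,b)$. If this set is empty, let $a=b$ be the minimizer of $\rho$ on $I$. Strong convexity gives
$$|\rho(t)-\nu|\ge\tfrac{\kappa}{2M}|t-a|\,|t-b|\qquad(t\in I). \tag{3.5}$$
If $\nu'\ge\nu$ and $J(\nu')$ extends a distance $l$ beyond $[a,b]$ on one side, then $\kappa l(l+b-a)\le2M(\nu'-\nu)$. Hence
$$\kappa\,|J(\nu')|\,|J(\nu')\setminus J(\nu)|\le8M(\nu'-\nu). \tag{3.6}$$
Since $\rho'$ has a zero in every nonempty $J(\nu)$, we also have
$$|f_\nu'-1|\le2\kappa|J(\nu)|\ \text{ on }J(\nu),\qquad |f_\nu''|\le2\kappa\ \text{ a.e. on }\mathbb R. \tag{3.7}$$

We now define the path that the iterates will follow. For $0<\mu\le1$ let
$$\bar p_{\nu,\mu}=\min\{1,(\nu+\mu-\rho)_+/\mu\}.$$
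As a function of $\nu\le\nu^*$, the mass $\langle\mathbf 1,\bar p_{\nu,\mu}\rangle$ is continuous, and it is strictly increasing where positive. So it equals $Q$ for a unique $\nu=\nu(\mu)\in[\nu^*-\mu,\nu^*]$. With $J=J(\nu)=(a,b)$, let $p_\mu=f_\nu'$ on $J$ and $p_\mu=\bar p_{\nu,\mu}$ elsewhere. Then $p_\mu\in\Lambda$, $\Psi(p_\mu)=\max\{\rho,\nu\}$, and
$$\Psi(p_\mu)+\mu\bar p_{\nu,\mu}=\nu+\mu+(\rho-\nu-\mu)_+\in-\mathsf{NC}_\Lambda(p_\mu). \tag{3.8}$$
On each route define the weight
$$\theta=(1+\tfrac\eta4)\kappa,\qquad\chi(t)=(2b-a-t)1_J(t),\qquad\omega=1-\theta\chi\in[1-4\varepsilon,1].$$
Put $\langle x,y\rangle_\mu=\langle\omega x,y\rangle$, with norm $\|\cdot\|_\mu$. The first lemma controls a change of $\mu$.

**Lemma 3.4.** *For $0<\mu'\le\mu\le1$ and $x\in\mathcal H$,*
$$\|x-p_{\mu'}\|_{\mu'}^2\le\Big(1+\frac{\mu-\mu'}\mu\Big)\|x-p_\mu\|_\mu^2+K^*(\mu-\mu').$$
*Moreover, $\mu/(48M\varepsilon)\le\|p_\mu-x^*\|^2\le K^*\mu$ for all small $\mu$.*

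*Proof.* Let $\nu',J',\omega'$ belong to $\mu'<\mu$, and put $h=(\mu-\mu')/\mu$. From
$$\bar p_{\nu,\mu'}\le\bar p_{\nu,\mu}\le\bar p_{\nu+\mu-\mu',\mu'}$$
we get $\nu\le\nu'\le\nu+\mu-\mu'$. Thus $J\subset J'$ and $\omega'\le\omega$. The function $\bar p_{\nu',\mu'}$ also lies between the two outer functions, so $|\bar p_{\nu',\mu'}-\bar p_{\nu,\mu}|\le h1_{\Sigma_\mu}$.

Let $\hat p=1$ on $J'\setminus J$ and $\hat p=p_{\mu'}$ elsewhere. By (3.1) and (3.7), $\|\hat p-p_\mu\|^2\le K^*h^2\mu$. On $J'\setminus J$, with $A=\kappa|J'|$, we have $\omega=1$, $\omega'\le1-A$ and $|p_{\mu'}-\hat p|\le2A$. The inequality $(1-A)(|Y|+2A)^2\le Y^2+4A$ and (3.6) give
$$\|x-p_{\mu'}\|^2_{\mu'}\le\|x-\hat p\|_\mu^2+32M(\mu-\mu').$$
The first claim follows from $\|x-\hat p\|_\mu^2\le(1+h)\|x-p_\mu\|_\mu^2+(2/h)\|\hat p-p_\mu\|^2$.

Next, $|p_\mu-x^*|$ is at most $2$ on $\Sigma_\mu$ and at most $2\kappa\mu$ elsewhere. This gives the upper bound. For small $\mu$, on a used route, $p_\mu\in[\frac13,\frac23]$ on a set of measure at least $\mu/(3\varepsilon)$. There $|p_\mu-x^*|\ge\frac14$, which gives the lower bound. ∎

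Fix $\mu$, a flow $z\in\Lambda$ and a route. We use the notation of Lemma 2.1 with $p=p_\mu$, and write $y=z-p$ and $\ell=\ell_z$. Then
$$|\xi|\le M,\qquad|u-\xi|\le\varepsilon|\xi|,\qquad|G-\tfrac12\xi^2|\le\tfrac\varepsilon2\xi^2,\qquad0\le B\le\tfrac\kappa2\xi^2. \tag{3.9}$$
Off $J$ we have $\xi=q(\cdot,z)\ge0$, $u\ell=0$ and $\ell_p=1-p$. On $J$ we have $\ell_p=0$ and $-u\ell=(\nu-\rho)\ell$. Lemma 2.1 therefore gives
$$\int_Iuy=D-\int_IBf',\qquad D:=G(1)+\int_J(\nu-\rho)\ell+\int_{I\setminus J}u(1-p), \tag{3.10}$$
and all three terms of $D$ are nonnegative.

The next lemma bounds the two nonlinear effects: queues outside $J$ and idle capacity inside $J$. Put
$$X_1=\sup_{I\setminus J}\xi,\qquad X_2=\int_J\ell,\qquad Z=\kappa|J|(X_1+X_2)^2+\kappa\int_{I\setminus J}\xi^2 .$$

**Lemma 3.5.** *If $0<\zeta\le\frac1{16}$ and $\varepsilon\le\zeta^2$, then*
$$Z\lesssim\zeta\,(D+\mu|y|_2^2)+\zeta^{-2}\kappa\min\{1,|y|_2^4\}.$$

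*Proof.* Since $Z\lesssim\kappa$, we may assume $|y|_2\le1$. Let $\tilde J=J(\nu+\zeta\mu)$. Off $\tilde J$ we have $1-p\ge\zeta$, so $\int_{I\setminus\tilde J}\xi\le2D/\zeta$.

Off $J$ we have $(\xi^2/2)'=\xi y-\xi(1-p)$. Integrate this from $0$ on the left of $J$ (on all of $I$ if $J$ is empty), and from $1$ on the right of $J$. This gives
$$\tfrac12X_1^2\le2D+\int_{I\setminus J}\xi|y|\le2D+X_1|\tilde J\setminus J|^{1/2}|y|_2+(2X_1D/\zeta)^{1/2}|y|_2 .$$
By Young's inequality, $X_1^2\lesssim D/\zeta+|\tilde J\setminus J|\,|y|_2^2+|y|_2^4$. Also $\int_{I\setminus J}\xi^2\le|\tilde J|X_1^2+2MD/\zeta$. Using (3.6) and $\kappa\le\zeta^2$, we obtain the claimed bound for $\kappa|J|X_1^2+\kappa\int_{I\setminus J}\xi^2$.

Now suppose $X_2>0$, and put $l=X_2/\zeta$. On $J$ we have $\ell\le2\varepsilon+|y|$ by (3.7). The points of $J$ within distance $l$ of $\{a,b\}$ thus contribute to $X_2$ at most
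$$4\varepsilon l+\sqrt{2l}\,|y|_2\le\tfrac12X_2+2|y|_2^2/\zeta .$$
At the other points, (3.5) gives $\nu-\rho\ge\kappa l|J|/(4M)$. Hence
$$X_2\le\frac{4|y|_2^2}{\zeta}+\frac{8M\zeta D}{\kappa|J|X_2},$$
and so $\kappa|J|X_2^2\lesssim\zeta D+\zeta^{-2}\kappa|y|_2^4$. ∎

The following inequality takes the place of pseudo-monotonicity.

**Lemma 3.6.** *Let $0<\mu\le1$, $z\in\Lambda$ and $v\in\Psi(z)+\mathsf{NC}_\Lambda(z)$. Put $y=z-p_\mu$ and $u^*=\Psi(z)-\Psi(x^*)$. Then*
$$\langle v+\mu z,y\rangle_\mu\ge\frac\mu2\|y\|^2+\frac{\eta\kappa}{16}\|u^*\|^2-\theta\langle v,u^*\rangle-\frac{\eta\kappa}4\|v\|^2-K\kappa\big(\mu^2+\min\{1,\|y\|^4\}\big).$$

*Proof.* Write $v=\Psi(z)-\nu-\mu-c-m$, where $c\in\mathbb R$ is common to all routes, $m\ge0$ and $mz=0$. Since $\langle\mathbf 1,y\rangle=0$, the left side equals $\sum_is_i\mathcal I_i$, where
$$\mathcal I=\int_I\omega(v+\mu z)y+c\int_Iy .$$
By (3.8),
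$$v+\mu z=u-c+\mu y+\mu(p-1)1_J+(\rho-\nu-\mu)_+-m.$$
Here $(\rho-\nu-\mu)_+\,y\ge0$ and $-my=mp\ge0$. Therefore
$$\mathcal I\ge\tfrac34\mu|y|_2^2+\tfrac12\int_Jm+\int_Iuy-\theta\int_J\chi(u-c)y+\mu\int_J\omega(p-1)y. \tag{3.11}$$
We estimate the last three integrals in turn. If $J$ is empty, only the first occurs. For $\zeta$ as in Lemma 3.5, set
$$\mathcal E=\zeta^{1/2}\kappa\,(|u|_2^2+|v|_2^2)+\zeta^{-1/2}(Z+\kappa\mu^2).$$

*First integral.* By (3.7), (3.9) and (3.10),
$$\int_Iuy\ge D-\tfrac\kappa2\int_Ju^2-O(\mathcal E).$$

*Second integral.* On $J$ we have $uy\le G'+(\nu-\rho)\ell$ and $y=\xi'-\ell$. Also $\chi'=-1$, $\chi(a+)=2|J|$ and $\chi(b-)=|J|$. Integration by parts gives
$$\int_J\chi uy\le|J|G(b)+\int_JG+2D,\qquad\int_J\chi y=\int_J(\xi-\delta),$$
where
$$\delta=2\xi(a)-\xi(b)+|J|^{-1}\int_J\chi\ell,\qquad|\delta|\le2(X_1+X_2).$$
Hence
$$-\theta\int_J\chi(u-c)y\ge\theta\int_J\big[c(\xi-\delta)-G\big]-2Z-4\kappa D.$$
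On $J$ we may substitute $c=u-v-\mu-m$. The bracket becomes
$$(u\xi-G)-u\delta-(v+\mu)(\xi-\delta)-m(\xi-\delta).$$
We have $\theta|\xi-\delta|\le\frac12$ and $\kappa|J|\delta^2\le4Z$. So (3.9) and Young's inequality yield
$$\tfrac12\int_Jm-\theta\int_J\chi(u-c)y\ge\theta\int_J(\tfrac12u^2-vu)-4\kappa D-O(\mathcal E).$$

*Third integral.* On $J$, the function $\phi=\omega(p-1)$ satisfies $|\phi|\le2\kappa|J|$ and $|\phi'|\le3\kappa$. Integrating by parts again,
$$\mu\Big|\int_J\phi\,(\xi'-\ell)\Big|\lesssim\mu\kappa\Big(|J|(X_1+X_2)+\int_J|\xi|\Big)\lesssim\mathcal E .$$

Insert the three estimates in (3.11) and use $\theta-\kappa=\eta\kappa/4$:
$$\mathcal I\ge\tfrac34\mu|y|_2^2+\tfrac12D+\int_J\big(\tfrac{\eta\kappa}8u^2-\theta vu\big)-O(\mathcal E).$$
We have $\kappa\int_{I\setminus J}u^2\le4Z$ and $|u-u^*|\le\mu$. So, at a further cost $O(\mathcal E)$, we may replace $J$ by $I$ and $u$ by $u^*$ in the integral. By Lemma 3.5,
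$$\mathcal E\lesssim\zeta^{1/2}\big(\kappa|u^*|_2^2+\kappa|v|_2^2+D+\mu|y|_2^2\big)+\zeta^{-5/2}\kappa\big(\mu^2+\min\{1,|y|_2^4\}\big).$$
Choose $\zeta$ small in terms of $M$ and $\eta$. Then sum over the routes, using $\sum_is_i|y_i|_2^4\le M\|y\|^4$. ∎

We turn to the algorithm. Define
$$\mu_k=\frac{\alpha_k}{\beta\gamma}\le\sqrt\varepsilon,\qquad E_k=\|x^k-p_{\mu_k}\|^2_{\mu_k},\qquad y^k=z^k-p_{\mu_k},\qquad d^k=x^k-z^k,$$
$$v^k=\gamma^{-1}d^k-\Psi(x^k)+\Psi(z^k),\qquad u^k=\Psi(z^k)-\Psi(x^*).$$
Then $v^k\in\Psi(z^k)+\mathsf{NC}_\Lambda(z^k)$ and $x^{k+1}=x^k-\beta\gamma(v^k+\mu_kx^k)$. From $\|\gamma v^k-d^k\|\le\gamma L\|d^k\|$ we obtain
$$\eta\|d^k\|\le\gamma\|v^k\|\le(1+\gamma L)\|d^k\|,\qquad\langle v^k,d^k\rangle\ge\frac{\gamma}{1+\gamma L}\|v^k\|^2. \tag{3.12}$$
The last bound follows by squaring that inequality and using the middle bound. By (3.8), $p_\mu=P_\Lambda(p_\mu-\gamma\Psi(p_\mu)-\gamma\mu\bar p_{\nu,\mu})$. Hence $\|y^k\|\le2\|x^k-p_{\mu_k}\|+2\mu_k$, and
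$$\|y^k\|^2\le16E_k+8\mu_k^2,\qquad\|x^k\|^2\le K(1+E_k),\qquad\|x^{k+1}-p_{\mu_k}\|^2\le K(E_k+\mu_k^2). \tag{3.13}$$
Finally, put
$$\Gamma=\gamma\Big(\frac1{1+\gamma L}-\frac\beta2\Big),\qquad\Omega_k=\Big(\Gamma-\frac{\eta\kappa}4-\frac{\eta\gamma}{32}\Big)\|v^k\|^2-\theta\langle v^k,u^k\rangle+\frac{\eta\kappa}{16}\|u^k\|^2 .$$
In the next two proofs we omit the index $k$ where possible.

**Lemma 3.7.** *For all $k\ge0$,*
$$\|x^{k+1}-p_{\mu_k}\|^2_{\mu_k}\le(1-\tfrac25\alpha_k)E_k-2\beta\gamma\,\Omega_k+K\alpha_k\Big(\mu_k+\frac{\varepsilon}{\mu_k}\min\{1,E_k^2\}\Big).$$

*Proof.* Expanding the square gives
$$\frac{E-\|x^{k+1}-p_\mu\|_\mu^2}{2\beta\gamma}=\langle v+\mu z,y\rangle_\mu+\langle v,d\rangle_\mu+\mu\langle d,x+y\rangle_\mu-\frac{\beta\gamma}2\|v+\mu x\|_\mu^2 .$$
By (3.12), (3.13), the bound $|1-\omega|\le4\varepsilon$ and Young's inequality, the last three terms sum to at least
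$$(\Gamma-\tfrac{\eta\gamma}{64})\|v\|^2-K\mu^2(1+E).$$
To the first term apply Lemma 3.6, together with
$$\tfrac\mu2\|y\|^2\ge\tfrac\mu4E-\tfrac\mu2\|d\|^2\ge\tfrac\mu4E-\tfrac{\eta\gamma}{64}\|v\|^2 .$$
Since $\mu\le\sqrt\varepsilon$, the total is at least $\frac\mu5E+\Omega-K\mu^2-K\varepsilon\min\{1,E^2\}$. Multiply by $2\beta\gamma=2\alpha/\mu$. ∎

Near the lower end of (3.2), $\Omega_k$ need not be nonnegative at each step. However, $v^k$ varies slowly, so on average it is almost tangent to $\Lambda$. The next lemma uses this to reach the sharp constant.

**Lemma 3.8.** *There are real numbers $S_k$ with $-\frac12E_k-\mu_k\le S_k\le K\|d^k\|^2$ and*
$$S_{k+1}\le(1-\tfrac13\alpha_k)S_k+2\beta\gamma\,\Omega_k+K\alpha_k^2\|x^k\|^2 .$$

*Proof.* **Case 1:** $\gamma\ge40\kappa/\eta^2$. Since $\Gamma\ge\eta\gamma/2$, the coefficient of $\|v\|^2$ in $\Omega$ is at least $16\kappa/\eta$. As $\theta\le2\kappa$, we get $\Omega\ge0$, and $S_k=0$ works.

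**Case 2:** $\gamma<40\kappa/\eta^2$, so that $\gamma\le K\varepsilon$. By (3.2),
$$(1-\tfrac\beta2)\gamma-(1+\tfrac\eta2)\kappa\ge\tfrac{\eta\gamma}8 .$$
Since $\Gamma\ge(1-\beta/2)\gamma-\gamma^2$, it follows that
$$\Omega\ge\tfrac\eta{16}\big(\gamma\|v\|^2+\kappa\|u\|^2\big)+\theta\langle v-u,v\rangle .$$
Let $g_k=\langle\Psi(x^*),z^k-x^*\rangle\ge0$ and $\Delta=d^{k+1}-d^k$. Because $v-\Psi(z)\in\mathsf{NC}_\Lambda(z)$,
$$\langle v-u,z-\tilde z\rangle\ge\langle\Psi(x^*),z-\tilde z\rangle\qquad\forall\tilde z\in\Lambda. \tag{3.14}$$
Take $\tilde z=z^{k+1}$, for which $z-\tilde z=\beta\gamma v+\alpha x+\Delta$. Then
$$\beta\gamma\langle v-u,v\rangle\ge g_k-g_{k+1}-(\|v\|+\|u\|)(\alpha\|x\|+\|\Delta\|).$$
Young's inequality, $\kappa\le\gamma$ and (3.12) give, for some $K_1=K_1(\eta)$,
$$2\beta\gamma\,\Omega\ge\tfrac{\eta^4}{16}\|d\|^2+2\theta(g_k-g_{k+1})-K_1\big(\|\Delta\|^2+\alpha^2\|x\|^2\big). \tag{3.15}$$

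Next, $d^j-\gamma\Psi(x^j)\in\mathsf{NC}_\Lambda(z^j)$ for $j=k,k+1$, and $\|z^{k+1}-z\|\le2\|x^{k+1}-x\|$. Monotonicity of the normal cone yields
$$\langle\Delta,x^{k+1}-x-\Delta\rangle\ge-2\gamma\|x^{k+1}-x\|^2 .$$
Since $\|x^{k+1}-x+\beta d\|\le\gamma\|d\|+\alpha\|x\|$, we deduce
$$\beta\langle\Delta,d\rangle\le-\tfrac34\|\Delta\|^2+K\big(\gamma\|d\|^2+\alpha^2\|x\|^2\big),$$
and hence
$$\|d^{k+1}\|^2\le(1+K\gamma)\|d\|^2-\tfrac12\|\Delta\|^2+K\alpha^2\|x\|^2. \tag{3.16}$$

Put $H=\max\{2K_1,2^{10}\}$ and $S_k=H\|d^k\|^2-2\theta g_k$. By (3.15) and (3.16),
$$S_{k+1}-S_k\le2\beta\gamma\,\Omega-\big(\tfrac{\eta^4}{16}-K\gamma\big)\|d\|^2+K\alpha^2\|x\|^2 .$$
For small $\varepsilon$, the bracket exceeds $\alpha H/3$. Since $S_k\le H\|d\|^2$, the recursion follows.

It remains to bound $S_k$ from below. We have
$$\langle\Psi(x^*),p_\mu-x^*\rangle=\langle(\rho-\nu^*)_+,p_\mu\rangle\le\mu .$$
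So (3.14) with $\tilde z=p_\mu$ gives $g_k\le\mu+(\|v\|+\|u\|)\|y\|$. Using $\|u\|\le\|y\|+\mu$, (3.12) and (3.13),
$$2\theta g_k\le8\|d\|\|y\|+8\varepsilon(\|y\|^2+\mu)\le H\|d\|^2+\tfrac12E+\mu.\qquad∎$$

*Proof of Theorem 3.2.* Let $\mathcal L_k=E_k+S_k+\mu_k\ge E_k/2$. By (3.3),
$$\frac{\mu_k-\mu_{k+1}}{\mu_k}\le\varsigma\alpha_k,\qquad\frac{\mu_k}{\mu_{k+1}}\le1+\varsigma\alpha_k .$$
Lemma 3.4 and (3.13) therefore give
$$E_{k+1}\le\|x^{k+1}-p_{\mu_k}\|_{\mu_k}^2+\varsigma K^*\alpha_k(E_k+\mu_k).$$
Choose $\varsigma\le\min\{\frac1{12},\frac1{30K^*}\}$. Add Lemmas 3.7 and 3.8, and use $\alpha_k\|x^k\|^2\le K\mu_k(1+E_k)$. For a constant $K_2=K_2(M,\eta)$ we obtain
$$\mathcal L_{k+1}\le(1-\tfrac13\alpha_k)\mathcal L_k+K_2\alpha_k\Big(\mu_k+\frac\varepsilon{\mu_k}\min\{1,\mathcal L_k^2\}\Big).$$

Put $U_k=\mathcal L_k/\mu_k$. Suppose that $\mu_k\ge\sqrt\varepsilon/2$ or $U_k\le13K_2$. In either case, for small $\varepsilon$,
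$$K_2\frac\varepsilon{\mu_k}\min\{1,\mathcal L_k^2\}\le\frac{\mathcal L_k}{12}.$$
Then $\mathcal L_{k+1}\le(1-\alpha_k/4)\mathcal L_k+K_2\alpha_k\mu_k$. Dividing by $\mu_{k+1}$ gives
$$U_{k+1}-12K_2\le(1-\tfrac16\alpha_k)(U_k-12K_2). \tag{3.17}$$

The condition $\mu_k\ge\sqrt\varepsilon/2$ holds for all $k\le1/(\varsigma\alpha_0)$, and the corresponding $\alpha_k$ sum to at least $1/(2\varsigma)$. At the end of this phase,
$$U_k\le12K_2+\exp\big(-\tfrac1{12\varsigma}\big)U_0 .$$
For $\|x^0\|\le R$, the number $U_0$ is bounded independently of $\varsigma$. So $U_k\le13K_2$ at that time, if $\varsigma$ is small. By (3.17), this bound persists forever.

Hence $\|x^k-p_{\mu_k}\|^2\le52K_2\mu_k$ for all large $k$. Lemma 3.4 now gives the upper bound on $\|x^k-x^*\|$. It also gives the lower bound, because $52K_2<1/(48M\varepsilon)$ for small $\varepsilon$. ∎

*Proof of Theorem 3.3.* Write $J$ for $J(\nu^*)$ on each route, and $w=C'(f_{\nu^*})$. Then $\int_a^bw=W$. Let $T_k$ be the map $x^k\mapsto x^{k+1}$.

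**Step 1: linearization.** Let $x,\tilde x\to x^*$ and $k\to\infty$, and put $y=x-\tilde x$. At $x^*$, the maximizer in (2.1) is unique for $t\ne b$. It equals $a$ for $t\in J$ and $t$ otherwise. Maximizers $t',\tilde t'$ for $x,\tilde x$ converge to it, and
$$\int_{\tilde t'}^ty\le q(t,x)-q(t,\tilde x)\le\int_{t'}^ty .$$
The Cauchy–Schwarz inequality and dominated convergence give
$$\gamma\big(\Psi(x)-\Psi(\tilde x)\big)=Vy+o(\|y\|),\qquad(Vy)(t)=\gamma1_J(t)\,w(t)\int_a^ty .$$
The Volterra operator $V$ is compact and has spectrum $\{0\}$.

Let $z,\tilde z$ be the projected points. Let $\vartheta\in[0,1]$ be the pointwise difference quotient of $(\cdot)_+$ between the two arguments in the formula for $P_\Lambda$. Since $z$ and $\tilde z$ have the same mass,
$$z-\tilde z=P_\vartheta(\mathrm{Id}-V)y+o(\|y\|),\qquad P_\vartheta y=\vartheta y-\vartheta\,\frac{\langle\vartheta,y\rangle}{\langle\vartheta,\mathbf 1\rangle}.$$
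The limiting argument $x^*-\gamma(\Psi(x^*)-\nu^*)$ is positive on $J$ and negative a.e. off $J$. So $\vartheta\to1_J$ in measure, and the products of $P_\vartheta$ with the compact operator $V$ converge in norm. Therefore
$$T_kx-T_k\tilde x=\mathcal Sy+\beta(\vartheta-1_J)y+o(\|y\|), \tag{3.18}$$
where
$$\mathcal S=(1-\beta)\mathrm{Id}+\beta\big[(\mathrm{Id}-V)P_{1_J}(\mathrm{Id}-V)+V\big].$$
The operator $\mathcal S$ is multiplication by $1-\beta+\beta1_J$ plus a compact operator $\mathcal K$.

**Step 2: an unstable eigenvalue.** On complex functions supported in $J$, we have $\mathcal S=\mathrm{Id}-\beta\mathcal M$, where
$$\mathcal My=V(\mathrm{Id}-V)y+Q^{-1}\langle(\mathrm{Id}-V)y,1_J\rangle\,(\mathrm{Id}-V)1_J .$$
For $\tau\notin\{0,\frac12,1\}$ consider $y=(\tau-V)^{-1}(1-\tau-V)^{-1}(\mathrm{Id}-V)1_J$. It satisfies $\mathcal My=\tau(1-\tau)y$ as soon as $\langle(\mathrm{Id}-V)y,1_J\rangle=Q$. We use the partial fraction identity
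$$\frac{(1-V)^2}{(\tau-V)(1-\tau-V)}=1+\frac1{1-2\tau}\Big[\frac{(1-\tau)^2}{\tau-V}-\frac{\tau^2}{1-\tau-V}\Big].$$
With $\lambda=\gamma/\tau$, the condition becomes
$$\Phi(\lambda)=\frac{\tau^2}{(1-\tau)^2}\,\Phi\Big(\frac\gamma{1-\tau}\Big),\qquad\Phi(\lambda):=\gamma\big\langle(\gamma/\lambda-V)^{-1}1_J,1_J\big\rangle. \tag{3.19}$$
Solving a linear differential equation on each used route gives
$$\Phi(\lambda)=\sum_is_i\,\lambda\int_{a_i}^{b_i}\exp\Big(\lambda\int_t^{b_i}w_i\Big)dt .$$
So the right side of (3.19) tends to $0$ as $|\lambda|\to\infty$. By integration by parts and the Riemann–Lebesgue lemma, $\Phi-\Phi_0\to0$ as $|\operatorname{Im}\lambda|\to\infty$ in any vertical strip, where
$$\Phi_0(\lambda)=\sum_is_i\Big(\frac{\exp(\lambda W_i)}{C_i'(a_i)}-\frac1{C_i'(b_i)}\Big).$$

By simultaneous Diophantine approximation, there are $h_j\to\infty$ with $h_jW_i\to0$ modulo $2\pi$ for all $i$. Since $\Phi_0(-\sigma)=0$, Hurwitz's theorem gives solutions $\lambda_j=-\sigma+\mathrm ih_j+o(1)$ of (3.19). For the corresponding $\tau_j$,
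$$\operatorname{Re}\frac1{\tau_j(1-\tau_j)}=\operatorname{Re}\Big(\frac1{\tau_j}+\frac1{1-\tau_j}\Big)\longrightarrow1-\frac\sigma\gamma<\frac\beta2 .$$
This implies $|1-\beta\tau_j(1-\tau_j)|>1$ for large $j$. So the spectral radius of $\mathcal S$ exceeds $1$.

**Step 3: an invariant cone.** Outside the closed unit disc, the spectrum of $\mathcal S$ consists of isolated eigenvalues. Split $\mathcal H=\mathcal H_u\oplus\mathcal H_s$ spectrally, where $\mathcal H_u\neq\{0\}$ belongs to the eigenvalues of maximal modulus. There are $R_1>R_2>1$ such that, for large $N$,
$$\|\mathcal S^Ny_u\|\ge R_1^N\|y_u\|,\qquad\|\mathcal S^Ny_s\|\le R_2^N\|y_s\|.$$

Let $(y^j)_{j\ge k}$ now be the difference of two orbits that stay within $\delta_0$ of $x^*$. Compose (3.18) $N$ times and expand. As $\delta_0\to0$ and $k\to\infty$, every product containing $\mathcal K$ converges in norm to the corresponding term of $\mathcal S^N$. The remaining product is a multiplication operator with values in $[0,1]$. So, given $N$, for small $\delta_0$ and large $k$,
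$$\|y^{j+N}-\mathcal S^Ny^j\|\le2\|y^j\|\qquad(j\ge k).$$
On the cone $\|y_s\|\le\|y_u\|$, both components of this error are at most $c_0\|y^j_u\|$, with $c_0$ independent of $N$. Fix $N$ with $R_1^N-c_0\ge\max\{2,R_2^N+c_0\}$. Then the cone is preserved, and $\|y_u\|$ at least doubles every $N$ steps.

Two such orbits therefore cannot differ at time $k$ by a nonzero element of $\mathcal H_u$. The set in the theorem thus has empty interior. It is closed, which proves the first claim.

Finally, firm nonexpansiveness of $P_\Lambda$ gives, for arbitrary $x,\tilde x$,
$$\langle r-\tilde r,y\rangle\ge\|z-\tilde z\|^2-2\gamma L\|z-\tilde z\|\|y\|-\gamma L\|y\|^2\ge-(\gamma L+\gamma^2L^2)\|y\|^2 .$$
Under the additional hypothesis, each $T_k$ is thus strongly monotone and Lipschitz, hence a homeomorphism of $\mathcal H$. The starting points with $x^k\to x^*$ then lie in a countable union of nowhere dense sets. ∎

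## 4 Application to Standard Schedule Penalties

### 4.1 Quadratic Penalties

For quadratic penalties the two theorems match.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold with $\rho_i''=\kappa$ on $I$ and $\varepsilon\le\varepsilon_0(M,\eta)$. Let $\beta\in[\eta,1-\eta]$ and $\gamma\le(1-\eta)/L$, and put $\gamma_c=\kappa/(1-\beta/2)$. The conclusion of Theorem 3.2 holds if $\gamma\ge(1+\eta)\gamma_c$. That of Theorem 3.3 holds if $\gamma\le\gamma_c$.*

*Proof.* On a used route let $h=\kappa(b-a)/2$. Then $C'(a)=1-h$, $C'(b)=1+h$, and
$$\kappa W=2h+\tfrac23h^3<\ln\frac{1+h}{1-h}.$$
Every summand of (3.4) is therefore positive at $\sigma=\kappa$. So the root satisfies $\sigma>\kappa$. ∎

In the original units, on routes of common capacity $s$, the critical step for the departure rates is $s\rho''/(1-\beta/2)$. It does not depend on the demand, the horizon or the number of routes.

### 4.2 Steep Penalties

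Take one route with demand $Q<1$. Let the penalty be piecewise linear, with slope $-\frac12$ before $t=\frac45$ and slope $2$ afterwards. Approximate it locally uniformly by penalties that satisfy Assumption 1 and have slopes in $[-\frac12,2]$. Along the approximation,
$$W\to Q\big(\tfrac45\cdot\tfrac14+\tfrac15\cdot9\big)=2Q,\qquad\sigma\to\frac{\ln6}{2Q}>0.89,\qquad\frac1L\to\frac\pi6<0.53 .$$
For close approximations, Theorem 3.3 thus applies to every $\gamma\in(0,1/L)$, every $\beta\in(0,1)$ and every sequence $\alpha_k\to0$. The smallness assumption on the penalty therefore cannot be removed by tuning the step within the classical range.

## 5 Conclusions and Perspectives

Pseudo-monotonicity does not explain the behavior of the scheme of [6] at congested bottlenecks. For mild penalties the scheme converges because its second forward step outweighs the curvature of the penalty. This mechanism needs a lower bound on the step size, so shortening the step can destroy convergence.

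We have not optimized $\varepsilon_0$, and our proof gives a small value. The intermediate range of penalties remains open, as does convergence for anchors that decay faster than (3.3) allows. Further open cases are heterogeneous travelers and routes with several bottlenecks.

## References

1. H. Bar-Gera, S. D. Boyles, L. Ravner. Departure time choice with parametric heterogeneity: equilibrium and instability. arXiv:2604.13831, 2026.
2. R. E. Bruck. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *J. Math. Anal. Appl.* 48, 1974.
3. G. Burger, D. Paccagnan, B. Gentile, J. Lygeros. Guarantees of convergence to a dynamic user equilibrium for a single arc network. *IFAC World Congress*, 2017.
4. J.-M. Coron, B. d'Andréa-Novel, G. Bastin. A strict Lyapunov function for boundary control of hyperbolic systems of conservation laws. *IEEE Trans. Automat. Control* 52, 2007.
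5. J. Diakonikolas, C. Daskalakis, M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*, 2021.
6. B. Duvocelle, D. Meier, M. Staudigl, P. T. Vuong. Strong convergence of forward-backward-forward methods for pseudo-monotone variational inequalities with applications to dynamic user equilibrium in traffic networks. arXiv:1908.07211, 2019.
7. T. L. Friesz, D. Bernstein, T. E. Smith, R. L. Tobin, B. W. Wie. A variational inequality formulation of the dynamic network user equilibrium problem. *Oper. Res.* 41, 1993.
8. E. Gorbunov, A. Taylor, S. Horváth, G. Gidel. Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. arXiv:2210.13831, 2022.
9. R.-Y. Guo, H. Yang, H.-J. Huang. Are we really solving the dynamic traffic equilibrium problem with a departure time choice? *Transp. Sci.* 52, 2018.
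10. K. Han, G. Eve, T. L. Friesz. Computing dynamic user equilibria on large-scale networks: from theory to software implementation. arXiv:1810.00777, 2018.
11. K. Han, T. L. Friesz, W. Y. Szeto, H. Liu. Elastic demand dynamic network user equilibrium: formulation, existence and computation. *Transp. Res. B* 81, 2015.
12. T. Iryo. Instability of departure time choice problem: a case with replicator dynamics. *Transp. Res. B* 126, 2019.
13. W.-L. Jin. Stable day-to-day dynamics for departure time choice. *Transp. Sci.* 54, 2020. See also arXiv:1801.09825.
14. R. Lamotte, N. Geroliminis. Monotonicity in the trip scheduling problem. *Transp. Res. B* 146, 2021.
15. T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher. Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*, 2022; arXiv:2302.09831.
16. D. V. Thong, A. Gibali, M. Staudigl, P. T. Vuong. Computing dynamic user equilibrium on large-scale networks without knowing global parameters. arXiv:2010.04597, 2020.
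17. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* 38, 2000.
18. W. S. Vickrey. Congestion theory and transport investment. *Amer. Econ. Rev.* 59, 1969.
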